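\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title{A short proof of Eliseeva's multivariate estimates\\
for the concentration functions of weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sum $\sum_{k=1}^nX_ka_k$ with independent identically distributed real
random variables $X_k$ and with vectors $a_k\in\R^d$ which satisfy the Diophantine
condition of Friedland and Sodin, or that of Rudelson and Vershynin. Eliseeva bounded
the concentration function of such a sum in terms of a truncated second moment of
$X_1-X_2$. We give one short self-contained proof of both her theorems, at full strength
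and with explicit constants. The proof compares the Gaussian means of a characteristic
function at two scales. It needs no Ess\'een inequalities, dyadic decomposition, level
sets or covering arguments.
\end{abstract}

\section{Introduction}

Throughout, $X,X_1,X_2,\ldots$ are independent identically distributed (i.i.d.) real
random variables, and $a=(a_1,\ldots,a_n)$ is a collection of vectors in $\R^d$. If a
random vector $Y$ in $\R^d$ has distribution $F$, its concentration function is
$$
Q(F,\lambda)=\sup_{x\in\R^d}\mathbf P\big(\|Y-x\|\le\lambda\big),\qquad\lambda>0,
$$
where $\|\cdot\|$ is the Euclidean norm. The Littlewood--Offord problem asks how the
arithmetic properties of $a$ restrict the concentration of $S_a=\sum_{k=1}^nX_ka_k$. It
goes back to \cite{LO} and \cite{Er}. Hal\'asz \cite{Ha} studied it by Fourier methods,
and the estimates discussed below grew out of the work of Rudelson and Vershynin
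\cite{RV08} on random matrices.

We keep the notation of Eliseeva \cite{El}. Thus $F_a$ and $G$ are the distributions of
$S_a$ and of $\widetilde X=X_1-X_2$, the characteristic function of $F$ is
$\widehat F$, and
$$
M(\tau)=\E\min\big\{\widetilde X^2/\tau^2,\,1\big\},\qquad\tau>0 .
$$
For $t\in\R^d$ put $t\cdot a=(\langle t,a_1\rangle,\ldots,\langle t,a_n\rangle)\in\R^n$.
The $d\times d$ matrix $\mathbb N=\sum_{k=1}^na_ka_k^{\mathsf T}$ satisfies
$\langle\mathbb Nt,t\rangle=\|t\cdot a\|^2$, and $\mathbb I$ is the identity matrix. The
letter $c$ stands for positive absolute constants, and $A\ll_dB$ means $|A|\le c^dB$.

The next two propositions are Theorems 1 and 2 of \cite{El}. Their right-hand sides are
read as $+\infty$ when $M(1)\det\mathbb N=0$.

\begin{proposition}\label{p1}
Suppose that $\alpha>0$ and that, with $D=\sqrt d$,
\begin{equation}\label{FS}
\dist(t\cdot a,\Z^n)\ge\alpha\quad\text{whenever }\ \|t\|\le D\ \text{ and }\
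\max_k|\langle t,a_k\rangle|\ge1/2 .
\end{equation}
Then
$$
Q(F_a,\sqrt d)\ll_d\Big(\frac1{\sqrt{M(1)}}\Big)^d\frac1{\sqrt{\det\mathbb N}}
+\exp\big(-c\,\alpha^2M(1)\big).
$$
\end{proposition}

\begin{proposition}\label{p2}
Suppose that $\alpha>0$, $\gamma\in(0,1)$ and that, with $D=\sqrt d$,
\begin{equation}\label{RV}
\dist(t\cdot a,\Z^n)\ge\min\{\gamma\|t\cdot a\|,\alpha\}\quad
\text{whenever }\ \|t\|\le D .
\end{equation}
Then
$$
Q(F_a,\sqrt d)\ll_d\Big(\frac1{\gamma\sqrt{M(1)}}\Big)^d\frac1{\sqrt{\det\mathbb N}}
+\exp\big(-c\,\alpha^2M(1)\big).
$$
\end{proposition}

Condition \eqref{FS} is due to Friedland and Sodin \cite{FrS}, and condition \eqref{RV}
to Rudelson and Vershynin \cite{RV09}. Their estimates involve
$p=1-Q(\mathcal L(X),1)$, which is at most $M(1)$ and may vanish for a non-degenerate
$X$. Their proofs, like the later one of Friedland, Giladi and Gu\'edon \cite{FGG},
break the set where $\dist(t\cdot a,\Z^n)$ is small into well separated pieces and sum
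over the pieces. For $d>1$, the proof in \cite{FrS} also uses the
Brascamp--Lieb--Luttinger inequality.

The quantity $M(1)$ was brought into these estimates by Eliseeva and Zaitsev
\cite{EZ12} for $d=1$, and \cite{El} and \cite{EGZ} follow their scheme. The measure $G$
is cut into dyadic parts, which are separated by H\"older's inequality with infinitely
many factors. The part on $\{|z|>1\}$ requires its own argument, based on the relations
\begin{equation}\label{old}
Q(H,\sqrt d)\ll_d\int_{\|t\|\le\sqrt d}\widehat H(t)\,dt\ll_dQ(H,\sqrt d),
\qquad Q(H,c\lambda)\ll_dQ(H,\lambda)
\end{equation}
for distributions $H$ with $\widehat H\ge0$. The later papers \cite{EZ16} and \cite{GZ}
reduce the problem to infinitely divisible distributions without a dyadic decomposition.
They still use the two-sided Ess\'een inequality in \eqref{old}. Their bounds are not
stated in terms of $M(1)$, and the dependence of their constants on $d$ is left
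unspecified.

We prove the following statement, which contains both propositions.

\begin{theorem}\label{th1}
Let $X_1,\ldots,X_n$ be i.i.d. real random variables and let $a_1,\ldots,a_n\in\R^d$.
Suppose that \eqref{RV} holds with $D=\sqrt d$, $\alpha>0$ and $\gamma\in(0,1]$. Then
$Q(F_a,\sqrt d)\le2e^{d/2}R$, where
$$
R=\det\Big(\mathbb I+\frac{2\gamma^2M(1)}{\pi^2}\,\mathbb N\Big)^{-1/2}
+\exp\big(-4\alpha^2M(1)\big).
$$
\end{theorem}

The value $\gamma=1$ is allowed because \eqref{FS} implies \eqref{RV} with $\gamma=1$.
Propositions~\ref{p1} and~\ref{p2} follow with the implied constant $8^d$ and with $c=4$
in the exponent. A change of scale gives the next bound, which contains Corollaries 1--4
of \cite{El} in the same way.

\begin{corollary}\label{c1}
Suppose that \eqref{RV} holds with some $D>0$, $\alpha>0$ and $\gamma\in(0,1]$. Then, for
every $\tau>0$,
$$
Q\Big(F_a,\frac{d\,\tau}D\Big)\le2e^{d/2}\bigg(
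\det\Big(\mathbb I+\frac{2\gamma^2D^2M(\tau)}{\pi^2d}\,\mathbb N\Big)^{-1/2}
+\exp\big(-4\alpha^2M(\tau)\big)\bigg).
$$
\end{corollary}

The idea of the proof is as follows. One application of Jensen's inequality reduces the
problem to the means $J(s)=\E h(s\xi)$, where $\xi$ is a standard Gaussian vector and $h$
is a positive characteristic function. Such a mean is non-increasing in $|s|$. At a
suitable scale $\theta\le1$, condition \eqref{RV} bounds by $R$ the contribution to
$J(\theta)$ of a ball, while the rest of the space contributes at most $J(2\theta)/2$.
Hence
$$
J(\theta)\le R+\tfrac12J(2\theta)\le R+\tfrac12J(\theta).
$$
The monotonicity of $J$ and this line replace both the relations \eqref{old} and the
summation over pieces. Small and large values of $\widetilde X$ are treated together,
and no result on concentration functions is quoted.

Several ingredients are borrowed. Gaussian smoothing followed by symmetrization and
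Jensen's inequality is also how the proof in \cite{FrS} begins; see \cite{Ha} as well.
The weight $\min\{z^2,1\}$ used below is a continuous form of the dyadic weights of
\cite{EZ12} and \cite{El}, which come from Ess\'een \cite{Es}. Eliseeva and Zaitsev
\cite{EZ12}, \cite{EZ16} observed that large values of $\widetilde X$ are harmless,
because dilating an auxiliary infinitely divisible distribution can only lower its
concentration. Bounding a tail by comparing two Gaussians of different widths is the
device behind Banaszczyk's tail bound for lattices \cite[Lemma~1.5]{Ba}. The
contribution of this note is to apply that device to $J$, so that the same monotonicity
also confines the Gaussian integral to the ball where \eqref{RV} is available.

\section{Proofs}

\emph{Proof of Theorem \ref{th1}.} Write $M=M(1)$. We may assume that $M>0$, since
otherwise $R=2$. Let $\xi$ be a standard Gaussian vector in $\R^d$. If $h$ is the
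characteristic function of a random vector $Y$, then, by Fubini's theorem,
\begin{equation}\label{id}
\E h(s\xi)=\E\exp\big(-s^2\|Y\|^2/2\big),\qquad s\in\R .
\end{equation}
Taking $Y=S_a-x$ and $s=1$, we get from Markov's inequality that
\begin{equation}\label{smooth}
Q(F_a,\sqrt d)\le e^{d/2}\,\E|\widehat F_a(\xi)| .
\end{equation}

For $t\in\R^d$ and $z\ne0$ put
$$
\psi(t)=\sum_{k=1}^n\big(1-\cos\langle t,a_k\rangle\big),\qquad
\theta_z=\min\{|z|,1\},\qquad
h_z(t)=\exp\Big(-\frac{M\psi(t)}{2\theta_z^2}\Big).
$$
By the definition of $M$, the measure $W\{dz\}=M^{-1}\theta_z^2\,G\{dz\}$ is a
probability measure on $\R\setminus\{0\}$. The characteristic function $f$ of $X$
satisfies $|f|\le\exp\big(-(1-|f|^2)/2\big)$ and $|f(v)|^2=\int\cos(vz)\,G\{dz\}$. Hence,
by independence and Jensen's inequality,
\begin{align}
|\widehat F_a(t)|&\le\exp\Big(-\frac12\int\psi(zt)\,G\{dz\}\Big)\nonumber\\
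&=\exp\Big(\int\log h_z(zt)\,W\{dz\}\Big)\le\int h_z(zt)\,W\{dz\}.\label{jensen}
\end{align}
In view of \eqref{smooth} and \eqref{jensen}, it is enough to show that
$\E h_z(z\xi)\le2R$ for each $z\ne0$.

Fix $z$, and write $\theta=\theta_z$, $h=h_z$ and $J(s)=\E h(s\xi)$. The function $h$ is
the characteristic function of $\sum_k(\eta_k-\eta_k')a_k$, where $\eta_k,\eta_k'$ are
independent Poisson variables with mean $M/(4\theta^2)$. So \eqref{id} shows that $J(s)$
is a non-increasing function of $|s|$. To estimate $J(\theta)$, we split $\R^d$ into a
ball and its complement.

Let $\|t\|\le2\sqrt d$. Then \eqref{RV} applies to $u=\theta t/(2\pi)$. Since
$1-\cos2\pi v=2\sin^2\pi v\ge8\dist(v,\Z)^2$ and $\theta\le1$, we have
$$
\psi(\theta t)\ge8\dist(u\cdot a,\Z^n)^2
\ge8\theta^2\min\Big\{\frac{\gamma^2\langle\mathbb Nt,t\rangle}{4\pi^2},\,\alpha^2\Big\},
$$
and therefore
$$
h(\theta t)\le\exp\big(-\pi^{-2}\gamma^2M\langle\mathbb Nt,t\rangle\big)
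+\exp(-4\alpha^2M).
$$
At $t=\xi$ the right-hand side has mean $R$, because
$\E e^{-\langle A\xi,\xi\rangle}=\det(\mathbb I+2A)^{-1/2}$ for a positive semidefinite
matrix $A$. Thus the ball contributes at most $R$ to $J(\theta)$.

Let $\|t\|>2\sqrt d$. Then the ratio of the density of $\xi$ to the density of $2\xi$ at
the point $t$ is
$$
2^d\exp\big(-3\|t\|^2/8\big)\le\big(2e^{-3/2}\big)^d\le1/2 .
$$
As $h\ge0$, the complement of the ball contributes at most
$\frac12\,\E h(2\theta\xi)=\frac12J(2\theta)$. Altogether,
$$
J(\theta)\le R+\tfrac12J(2\theta)\le R+\tfrac12J(\theta).
$$
Since $|z|\ge\theta$, this gives $J(z)\le J(\theta)\le2R$, as needed. $\square$

\medskip

It remains to read off the other statements.

\medskip

\emph{Proof of Propositions \ref{p1} and \ref{p2}.} If
$\max_k|\langle t,a_k\rangle|<1/2$, then $\dist(t\cdot a,\Z^n)=\|t\cdot a\|$. Hence
\eqref{FS} implies \eqref{RV} with $\gamma=1$ and the same $\alpha$ and $D$, and
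Theorem~\ref{th1} applies in both cases. Now use
$\det(\mathbb I+\kappa\mathbb N)\ge\kappa^d\det\mathbb N$ with
$\kappa=2\gamma^2M(1)/\pi^2$, together with
$2e^{d/2}\le2e^{d/2}(\pi/\sqrt2)^d\le8^d$. $\square$

\medskip

\emph{Proof of Corollary \ref{c1}.} The vectors $b_k=Da_k/\sqrt d$ satisfy \eqref{RV}
with $\sqrt d$ in place of $D$, and $\sum_kb_kb_k^{\mathsf T}=D^2\mathbb N/d$. Apply
Theorem~\ref{th1} to these vectors and to the variables $X_k/\tau$. Then $M(1)$ becomes
$M(\tau)$. The weighted sum becomes $DS_a/(\tau\sqrt d)$, whose concentration function at
$\sqrt d$ equals $Q(F_a,d\tau/D)$. $\square$

\end{document}
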